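\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}
\title{Correlation Tests for Quadratic Logistic Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Shanmugam, Kocaoglu, Dimakis and Sanghavi on quadratic logistic regression with biased boolean inputs: under a unique sign condition, a relevant variable is correlated with the target for all but finitely many values of the scaling parameter. We give a short proof that {\em (a)} lets the scaling parameter tend to infinity and {\em (b)} evaluates the polynomial at the most likely input and at one of its neighbors. These two steps replace a Taylor expansion, a Vandermonde system, a counting argument over $\mathbb{F}_2$ and the Littlewood--Offord theorem. We also show that if the unique sign condition is imposed only on non-zero values, then exactly one family of three-variable models has to be excluded.
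\end{abstract}

\section{Introduction}
We study the {\bf quadratic logistic model} on the boolean cube. The inputs $X_1,\ldots,X_p\in\{+1,-1\}$ are independent, with $p_i=\Pr(X_i=1)\in(0,1)$ and $\mu_i=\E[X_i]=2p_i-1$. The target $Y\in\{0,1\}$ is drawn according to
\begin{align}\label{model}
&\Pr(Y=1\mid X=x)=\sigma(\gamma f(x)),\qquad \sigma(t)=\frac{e^t}{1+e^t},\nonumber\\
&f(x)=\sum_{\{i,j\}\in Q}\beta_{i,j}x_ix_j+\sum_{j\in L}\alpha_jx_j+c .
\end{align}
Here $Q$ is a set of two-element subsets of $[p]$, $L\subseteq[p]$, the coefficients $\beta_{i,j},\alpha_j$ are non-zero, and $\gamma\ge0$ is a scaling parameter. The non-constant monomials of $f$ are its \emph{parities}, and the variables occurring in them form its \emph{weak support}.

Shanmugam, Kocaoglu, Dimakis and Sanghavi \cite{SKDS} proposed to find the weak support by correlating $Y$ with one input at a time. With $n$ samples this costs $O(pn)$, and no search over pairs of inputs is needed. Their main theorem \cite[Theorem 5.1]{SKDS} justifies the population version of this test, and it is the subject of this note.

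\subsection{Our Contributions}
\textbf{Proof:} The original argument has an analytic half and a combinatorial half, and we shorten both. The first expands $\sigma$ at the origin, uses the fact that none of its odd Taylor coefficients vanishes, and computes the null space of a Vandermonde-type matrix. We take one limit instead. In the harder case of the theorem, the second draws a value of $f$ at random, shows by linear algebra over $\mathbb{F}_2$ that the resulting signs are uniform, and applies the Littlewood--Offord theorem \cite{Erdos}. We inspect two explicit points instead. The only outside fact we use is that a non-zero real-analytic function on $\R$ has finitely many zeros in a compact interval.

\textbf{Statement:} We obtain finitely many bad scalings in all of $[0,\infty)$, where \cite{SKDS} considers $[0,1]$. We also settle the role of the value $0$. In the harder case, the discussion and the proof in \cite{SKDS} require the unique sign property of every value of $f$, while the displayed theorem requires it only of the non-zero values. Under the first hypothesis the test always detects a relevant variable. Under the second there are counterexamples, and one further paragraph determines all of them.

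\subsection{Related Work}
The closest work is \cite{SKDS}, whose proof is the only earlier one we know. We keep its framework: the expansion of the correlation in terms of influences, the use of analyticity in $\gamma$, and the computation of an influence by propagating signs along the quadratic terms. These steps are proved again below. The unique sign property goes back to Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK}, who used it to learn sparse polynomials from uniform samples.

Our analytic lemma is a form of the linear independence of sigmoids, which is well known from the identifiability of neural networks; see Sussmann \cite{Sussmann}. Proving independence by comparing growth rates is also a standard device, developed at length by Zhang \cite{Zhang}. We claim no novelty for either.

In learning theory, Mossel, O'Donnell and Servedio \cite{MOS} observed that a junta is correlated with each relevant variable for almost every vector of biases. Arpe and Mossel \cite{AM} showed that a non-constant junta is correlated with some variable for all but finitely many values of a common bias. In our setting the biases are fixed and only $\gamma$ varies.

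\section{Problem Statement}
By symmetry it is enough to test the first variable. Write
\[
\rho(\gamma)=\E[Y(X_1-\mu_1)] .
\]
\begin{problem}
Suppose that $f$ depends on $x_1$. Under what conditions does $\rho$ have only finitely many zeros?
\end{problem}
As in \cite{SKDS}, the \emph{influence} of $x_1$ on a real number $v$ is
\[
g(v)=\Pr(f(X)=v\mid X_1=1)-\Pr(f(X)=v\mid X_1=-1).
\]
It vanishes unless $v$ is a value of $f$. Since $p_1(1-\mu_1)=(1-p_1)(1+\mu_1)=2p_1(1-p_1)$, conditioning on $X_1$ and then on $f(X)$ gives
\begin{equation}\label{expand}
\rho(\gamma)=2p_1(1-p_1)\bigl(\E[Y\mid X_1=1]-\E[Y\mid X_1=-1]\bigr)=2p_1(1-p_1)\sum_v g(v)\,\sigma(\gamma v).
\end{equation}

\section{Simple Example: The value zero matters}\label{sec:example}
Consider
\[
f(x)=1+x_1x_2-x_1x_3-x_2x_3=(1+x_1x_2)(1-x_1x_3).
\]
This function equals $4$ at $\pm(1,1,-1)$ and $0$ elsewhere, so its only non-zero value determines all three parities. We have $g(4)=-g(0)=p_2(1-p_3)-(1-p_2)p_3=p_2-p_3$, and therefore
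\[
\rho(\gamma)=2p_1(1-p_1)(p_2-p_3)\left(\sigma(4\gamma)-\tfrac12\right).
\]
If $p_2\ne p_3$, the test detects $x_1$ for every $\gamma>0$. If $p_2=p_3$, it never does, even when the biases are far from $0$, $1/2$ and $1$.

\subsection{Key Idea: Why is one input enough?}
In the example, $g(4)$ compares the probability of a sign pattern of $(X_2,X_3)$ with the probability of the opposite pattern. The test fails when the two are tied. But there is one pattern that can never tie with its opposite: the one in which \emph{every variable takes its more likely sign}. We use this pattern, and we use the free choice of $x_1$ to make the value of $f$ non-zero. The example escapes this argument only because $f$ vanishes there for both choices of $x_1$.

One non-zero value $v$ with $g(v)\neq g(-v)$ then suffices. Sigmoids with different $|v|$ approach their limits at different exponential rates, so they cannot cancel in (\ref{expand}).

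\section{Analysis of the Correlation Test}
\begin{definition}
Let $G$ be the graph with vertex set $[p]$ and edge set $Q$. We write $C$ for the vertex set of the component of vertex $1$.
\end{definition}

\begin{definition}
A value $v$ of $f$ has the \emph{unique sign property} (USP) if each parity of $f$ is constant on $\{x:|f(x)|=|v|\}$.
\end{definition}

The next definition describes the family to which the example belongs.

\begin{definition}
The model is \emph{exceptional} if, after renumbering the variables other than $x_1$ and negating some of them,
\[
f(x)=a\,x_1(x_2-x_3)+c\,(1-x_2x_3)\quad\text{with } a\neq0,\qquad\text{and}\qquad p_2=p_3 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
In the model (\ref{model}), let $p_i\ne1/2$ for all $i$. The correlation $\rho(\gamma)$ is zero whenever $Y$ is independent of $X_1$, in particular when $f$ does not depend on $x_1$. If $f$ depends on $x_1$, then $\rho$ has only finitely many zeros in $[0,\infty)$ in each of the following cases:
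\begin{enumerate}
\item[1.] $C\cap L\ne\emptyset$, and some non-zero value of $f$ has the USP.
\item[2.] $C\cap L=\emptyset$, and every value of $f$ has the USP.
\item[2$'$.] $C\cap L=\emptyset$, every non-zero value of $f$ has the USP, and the model is not exceptional.
\end{enumerate}
In an exceptional model, $Y$ is independent of $X_1$ for every $\gamma$.
\end{theorem}
\begin{proof}
See Appendix \ref{sec:proof}.
\end{proof}

\textbf{Note:} Cases 1 and 2 are \cite[Theorem 5.1]{SKDS} as it is announced and proved there. The hypothesis displayed in that theorem exempts the value $0$, and Case 2$'$ deals with this version completely. If its assumption that $Y$ depends on $X_1$ means statistical dependence, then exceptional models are ruled out and the displayed statement follows as written. If it means that $x_1$ is in the weak support, as the application requires, then Section \ref{sec:example} gives a counterexample, and Case 2$'$ covers every instance in which the conclusion is true.

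\textbf{Remark:} An extension to other analytic non-linearities is mentioned in \cite{SKDS}. With $[0,1]$ in place of $[0,\infty)$, Theorem \ref{thm:main} holds for every non-constant real-analytic $\sigma:\R\to[0,1]$. Indeed, infinitely many zeros in $[0,1]$ would force $\rho\equiv0$. As $\sigma$ is not a polynomial, $\sigma^{(k)}(0)\ne0$ for infinitely many $k\geq 1$ with the same sign $\eta=(-1)^k$. For these $k$, differentiating (\ref{expand}) at $0$ gives $\sum_{u>0}(g(u)+\eta g(-u))u^k=0$. The largest $u$ with a non-zero coefficient would dominate this sum, so $|g(u)|=|g(-u)|$ for all $u$. However, the proof of the theorem produces a $v$ with $g(v)\ne0=g(-v)$.

\section{Conclusion}
The correlation test succeeds as soon as $x_1$ influences a single non-zero value with the unique sign property. When the component of $x_1$ carries a linear term, any such value will do. When it does not, the most likely signs of the other variables tell us where to look. The anti-concentration argument of \cite{SKDS} is therefore unnecessary for their main theorem. They also use it in a separate finite sample bound for a piecewise linear $\sigma$, which we have not considered.

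\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:tail}
If $g(v)\ne g(-v)$ for some $v$, then $\rho$ has finitely many zeros in $[0,\infty)$.
\end{lemma}
\begin{proof}
Since $\sigma(-t)=1-\sigma(t)=1/(1+e^t)$, the sum in (\ref{expand}) equals
\[
R(\gamma)=K+\sum_{u>0}\frac{g(-u)-g(u)}{1+e^{\gamma u}}
\]
for a constant $K$. Let $w$ be the least $u>0$ with a non-zero numerator, and let $\gamma\to\infty$. If $K\ne0$, then $R(\gamma)\to K$. If $K=0$, then $e^{\gamma w}R(\gamma)\to g(-w)-g(w)\ne0$. Either way, $R$ has no zeros beyond some $\Gamma$. Being real-analytic on $\R$ and not identically zero, it has finitely many zeros in $[0,\Gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion holds because $\rho$ is the covariance of $Y$ and $X_1$. Suppose from now on that $f$ depends on $x_1$.

Let $v=f(z)$ be a non-zero value with the USP. The parities determine $f$, so $-v$ is not a value and $g(-v)=0$. By Lemma \ref{lem:tail}, \emph{it suffices to find one such $v$ with $g(v)\neq0$.} By the USP, $f(x)=v$ exactly when $x$ and $z$ have the same parities, that is, when
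\begin{equation}\label{level}
x_iz_i=x_jz_j\quad\text{for all }\{i,j\}\in Q,\qquad\qquad x_j=z_j\quad\text{for all }j\in L .
\end{equation}
Since $C$ is connected, the conditions on its edges say precisely that $x_C=\pm z_C$.

\medskip\noindent\textbf{Case 1:} Take any non-zero $v=f(z)$ with the USP. A vertex of $C\cap L$ rules out the minus sign, so $f(x)=v$ forces $x_1=z_1$. Hence $g(v)=z_1\Pr(f(X)=v\mid X_1=z_1)\ne0$.

\medskip\noindent\textbf{Case 2:} Here $x_1$ occurs in a quadratic term, so $D=C\setminus\{1\}$ is non-empty. Negating a variable in $D$ changes neither $\rho$ nor the hypotheses, so we may assume that $p_j>1/2$ for all $j\in D$. The remaining conditions in (\ref{level}) involve only variables outside $C$. They define an event $B$, and $\Pr(B)>0$ because $z$ satisfies them. By independence,
\begin{equation}\label{influence}
g(v)=z_1\Pr(B)\,\bigl[\Pr(X_D=z_D)-\Pr(X_D=-z_D)\bigr].
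\end{equation}
At both points $z=(\pm1,1,\ldots,1)$, the bracket equals $\prod_{j\in D}p_j-\prod_{j\in D}(1-p_j)>0$. These two points disagree on a parity $x_1x_j$, so by the USP they have different values. One of the values is non-zero, and we take it as $v$.

\medskip
This proves Cases 1 and 2. It remains to see what happens when the value $0$ is exempted.

\medskip\noindent\textbf{Case 2$'$:} Keep the normalization of Case 2. Formula (\ref{influence}) still holds whenever $v=f(z)\ne0$. Put
\[
\theta_j=\log\frac{p_j}{1-p_j}>0\quad(j\in D),\qquad \ell(z)=\sum_{j\in D}\theta_jz_j,\qquad A(z)=\sum_{j:\{1,j\}\in Q}\beta_{1,j}z_j .
\]
The two probabilities in the bracket have ratio $e^{\ell(z)}$, so we are done unless $f$ vanishes wherever $\ell\ne0$. Suppose that it does; we show that the model is exceptional. Flipping $z_1$ preserves $\ell$ and changes $f$ by $\pm2A$, so $A$ also vanishes wherever $\ell\ne0$. In particular $A(1,\ldots,1)=0$, so vertex $1$ has at least two neighbors, say $2$ and $3$. Flipping coordinate $j\in\{2,3\}$ of $(1,\ldots,1)$ gives a point where $A=-2\beta_{1,j}\ne0$, and hence $\ell=0$. This means that $\theta_2=\theta_3=\frac12\sum_{j\in D}\theta_j$, which forces $D=\{2,3\}$ and $p_2=p_3$. Now $\beta_{1,3}=-\beta_{1,2}$, so
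\[
f(x)=\beta_{1,2}\,x_1(x_2-x_3)-\kappa\,x_2x_3+h(x),
\]
where $\kappa\in\R$ and $h$ does not depend on $x_1,x_2,x_3$. Whenever $x_2=x_3=1$ we have $\ell>0$ and so $f=0$. Thus $h\equiv\kappa$, and the model is exceptional.

\medskip
Finally, in an exceptional model, flipping $x_1$ has the same effect on $f$ as exchanging $x_2$ and $x_3$. Since $p_2=p_3$, this exchange preserves the distribution of the inputs. Hence $f(X)$ has the same law given $X_1=1$ as given $X_1=-1$, and $Y$ is independent of $X_1$.
\end{proof}

\end{document}
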